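# Which Inverse Does Iterative Inversion Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative inversion learns to invert a function by repeatedly regressing its own noisy inputs on the outputs they produce. A function that is not injective has many inverses, and the algorithm has no reward with which to choose among them. We determine how the choice is made, for nonlinear functions and unrestricted least-squares regression. With exploration noise of small scale $\sigma$, the iterates follow an explicit nonlinear heat equation on the space of inverses, with time step $\sigma^2$ and error $O(\sigma^2)$. Attractors of this equation hold the algorithm for all time. For a fixed finite set of desired outputs, the equation is gradient descent on the Jacobian determinant $\det JJ^\top$, on a logarithmic scale. For a continuum of desired outputs, there need be no objective at all. We construct a function $\mathbb R^3\to\mathbb R^2$ for which, from an open set of initializations, the outputs stay accurate while the learned inputs circle a torus forever. In higher dimensions, every smooth flow on a closed manifold occurs as a factor of the dynamics on an attractor.

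## 1 Introduction

A controlled system can usually produce the same outcome in many ways. Write
$$y=\mathcal F(x),$$
where $x$ is an action sequence and $y$ summarizes the resulting trajectory, for example by its final state or a video embedding. A controller is a map $G$ with $\mathcal F(G(y))=y$ for all desired $y$. There are typically infinitely many such maps.

Leibovich et al. (2023) learn a controller by *iterative inversion*. The current controller is applied to the desired outputs, its actions are perturbed by noise, and the next controller is fitted by regressing these actions on their observed outputs. Their analysis treats a bijective, nearly linear $\mathcal F$ without noise. Their experiments, however, are not bijective, and depend strongly on the noise. This suggests a question: *which of the many inverses does the noisy algorithm learn, and does it settle on one at all?*

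Our answer rests on a separation of time scales. One iteration brings the controller close to an exact inverse. Each later iteration averages it over nearby outputs and corrects the error left by the previous averaging. The net effect is a slow motion through the space of inverses. We compute this motion, and prove that the algorithm follows it.

The motion depends on the set of desired outputs. When these are isolated, the algorithm seeks the actions whose outcomes are least sensitive to noise. When they fill a curve, the algorithm can cycle stably, or reproduce an arbitrary smooth dynamical system. The output error stays $O(\sigma^2)$ throughout, so a small output error does not indicate that learning has converged.

## 2 Iterative Inversion with Redundant Inputs

We describe the algorithm, solve the linear case, and then state the two general theorems. All proofs are in Appendix A.

Let $\mathcal F:\mathbb R^m\to\mathbb R^k$ be smooth, with $m>k$ and Jacobian $J$. The desired outputs form a compact $d$-dimensional submanifold $\Sigma\subset\mathbb R^k$ without boundary. They are drawn from a distribution $\nu$ with a smooth positive density on $\Sigma$. A finite steering dataset is the case $d=0$. Put $N=\mathcal F^{-1}(\Sigma)$. Let $\mu_z$ be the surface measure on the fibre $\mathcal F^{-1}(z)$, divided by $\sqrt{\det JJ^\top}$.

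**Assumption 1.** Every $z\in\Sigma$ is attained, $J$ has rank $k$ on $N$, and $\sup_{z\in\Sigma}\int e^{-|x|}\mu_z(dx)<\infty$.

The last condition follows from the rank condition when $N$ is compact.

Write $\epsilon=\sigma^2$. Given $G:\Sigma\to\mathbb R^m$, the algorithm draws $Y\sim\nu$ and $X\sim\mathcal N(G(Y),\epsilon I)$, and regresses $X$ on $\mathcal F(X)$. Over all functions, the squared loss is minimized by $\mathbb E[X\mid\mathcal F(X)=z]$. We use the version given by the coarea formula,
$$
T_\epsilon G(z)=\frac{\iint x\,e^{-|x-G(y)|^2/2\epsilon}\,\mu_z(dx)\,\nu(dy)}{\iint e^{-|x-G(y)|^2/2\epsilon}\,\mu_z(dx)\,\nu(dy)} .\tag{1}
$$
We allow a small regression error. A *run* is any sequence of bounded measurable maps satisfying
$$\|G_{n+1}-T_\epsilon G_n\|_\infty\le\epsilon^{d+4}.\tag{2}$$

**Example 1.** Let $\mathcal F(x)=Jx$, with exact regression. For $n\ge1$ we have $G_n(y)=J^\dagger y+u_n(y)$ with $u_n(y)\in\ker J$. By (1), $u_{n+1}(z)$ is the average of $u_n$ with weights $e^{-|J^\dagger(z-y)|^2/2\epsilon}\nu(dy)$. This kernel is bounded below, so $u_n$ converges to a constant. The limit is the Moore–Penrose inverse plus a fixed null vector.

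For a nonlinear $\mathcal F$, the average in (1) can leave the fibre, and the iteration is no longer linear.

**Definition 1.** An *inverse* is a smooth $S:\Sigma\to\mathbb R^m$ with $\mathcal F\circ S=\mathrm{id}$. A smooth map $G$ is *regular* if, for every $z\in\Sigma$, the function $|x-G(y)|^2$ has a unique minimizer $(y_*,x_*)$ on $\Sigma\times\mathcal F^{-1}(z)$, and this minimizer is nondegenerate. In that case $T_0G(z)=x_*$ defines an inverse.

Every inverse is regular, with $T_0S=S$, and every map $C^2$-close to an inverse is regular. Regular maps can also have outputs far from the desired ones.

The limiting equation uses the following quantities. Gradients $\nabla$ are taken within $N$.

- Local coordinates $y^i$ on $\Sigma$ give functions $\eta^i=y^i\circ\mathcal F$ on $N$, and a positive definite matrix $A^{ij}=\nabla\eta^i\cdot\nabla\eta^j$.
- With $J_\perp$ the component of $J$ normal to $\Sigma$, set $w=\det(J_\perp J_\perp^\top)^{-1/2}$.
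- For an inverse $S$, set $P=(I-DS\,J)\Pi$, where $\Pi$ is the orthogonal projection onto $T_{S(y)}N$. Thus $P$ projects onto $\ker J$. It annihilates the tangent vectors of $S$ and the normal vectors of $N$.

The *inversion flow* is
$$
\boxed{\;\partial_tS=P\Big[\tfrac12A^{ij}\partial_{ij}S+\nabla\log w-\rho^{-1}\partial_i\big(\rho\,\nabla\eta^i\big)\Big],\qquad \rho=\nu w .\;}\tag{3}
$$
Here $\nu$ denotes the coordinate density, repeated indices are summed, and quantities on $N$ are evaluated at $S(y)$ before applying $\partial_i$. The right side does not depend on the coordinates (Appendix A.2).

In local coordinates $(\eta,u)$ on $N$, an inverse is a graph $u(y)$, and (3) takes the form
$$\partial_tu=\tfrac12A^{ij}(y,u)\,\partial_{ij}u+B(y,u,Du).\tag{4}$$
This system is strictly parabolic, so every inverse starts a unique smooth solution for a positive time.

**Theorem 1.** *Let Assumption 1 hold and let $G_0$ be regular. Suppose that the solution of (3) with $S(0)=T_0G_0$ is smooth on $[0,\tau]$. Then there are $C,\epsilon_0>0$ such that every run from $G_0$ with $\epsilon<\epsilon_0$ satisfies*
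$$\|G_n-S(n\epsilon)\|_\infty\le C\epsilon\qquad(1\le n\le\tau/\epsilon).$$

To say what is eventually learned, we must let $n\to\infty$ at a fixed noise level.

**Definition 2.** Give the space of inverses the $C^\infty$ topology. A compact set $\mathcal A$ of inverses is an *attractor* with *basin* $\mathcal O$ if $\mathcal O$ is a neighbourhood of $\mathcal A$ with the following property. Solutions starting in $\mathcal O$ exist for all $t\ge0$, are uniformly bounded in $C^3$, and approach $\mathcal A$ in the supremum norm, uniformly over $\mathcal O$.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal A$ be an attractor with basin $\mathcal O$, and let $G_0$ be regular with $T_0G_0\in\mathcal O$. For every sufficiently large $\tau$ there are $C,\epsilon_0>0$ with the following property. For each run with $\epsilon<\epsilon_0$ there are times $0=n_0<n_1<\cdots$, with $\tau\le\epsilon(n_{i+1}-n_i)\le2\tau$, and solutions $S_i$ of (3) starting in $\mathcal O$, such that*
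$$\|G_n-S_i((n-n_i)\epsilon)\|_\infty\le C\epsilon\qquad(n_i\le n\le n_{i+1},\ n\ge1).$$
*Consequently,*
$$\sup_{n\ge1}\|\mathcal F\circ G_n-\mathrm{id}\|_\infty=O(\epsilon),\qquad\lim_{\epsilon\to0}\limsup_{n\to\infty}\operatorname{dist}_\infty(G_n,\mathcal A)=0 .$$
*The constants are uniform for $G_0$ in a $C^\infty$ neighbourhood of $\mathcal A$ in the space of all smooth maps.*

## 3 The Inverse That Is Learned

We now apply Theorem 2, starting with a finite steering dataset. When $d=0$, only the middle term of (3) remains. Each input then moves within its own fibre according to
$$\dot x=-\nabla\log\sqrt{\det JJ^\top}.\tag{5}$$

**Theorem 3.** *Let $\Sigma=\{y_1,\dots,y_M\}$ and let Assumption 1 hold. Suppose that $N$ is compact and that $\det JJ^\top$ is a Morse function on $N$. For Lebesgue-almost every $G_0\in(\mathbb R^m)^M$, there are local minimizers $x_j^*$ of $\det JJ^\top$ on $\mathcal F^{-1}(y_j)$ such that*
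$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\max_j|G_n(y_j)-x_j^*|=0 .$$

There is no restriction on the initial distribution shift, or on how far $\mathcal F$ is from linear. In robotics, $\sqrt{\det JJ^\top}$ is called *manipulability* (Yoshikawa, 1985), and redundancy is often used to increase it. Iterative inversion decreases it.

One might expect a similar hidden objective for a continuum of desired outputs. This already fails for a circle. In the next two theorems, $\Sigma$ is the unit circle in $\mathbb R^2$, $\nu$ is uniform, and $\mathcal F$ satisfies Assumption 1 with $N$ compact.

**Theorem 4.** *There is a smooth $\mathcal F:\mathbb R^3\to\mathbb R^2$ for which $N$ is the torus*
$$\{((2+\cos\phi)e^{i\theta},\ \sin\phi)\}\subset\mathbb C\times\mathbb R,$$
*together with a nonempty open set of smooth initial maps and constants $C,\epsilon_0>0$, such that the following holds. Every run from this set with $\epsilon<\epsilon_0$ satisfies $\|\mathcal F\circ G_n-\mathrm{id}\|_\infty\le C\epsilon$ for all $n\ge1$. Yet for every $y$, the accumulated angle $\phi_n(y)$ of $G_n(y)$ around the tube tends to infinity, and*
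$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\Big|\frac{\phi_n(y)}{n\epsilon}-\frac18\Big|=0 .$$

The learned inputs form a ring that rolls around the torus like a smoke ring. The fibres in this example are twisted, and averaging along a twisted fibre pulls the ring toward the axis. The pull has nonzero circulation around the tube. In particular, (3) has a periodic orbit, so no objective can decrease strictly along all its nonconstant solutions.

With more input dimensions, the dynamics can be arbitrary.

**Theorem 5.** *Let $v$ be a smooth vector field on a closed manifold $\mathcal M$. There are $m$, a smooth $\mathcal F:\mathbb R^m\to\mathbb R^2$, and $c>0$ such that (3) has an invariant attractor diffeomorphic to $\mathcal M\times S^1$, on which it is generated by $c\,(v,\partial_\phi)$.*

**Remark 1.** These examples also apply to finite datasets that are dense relative to the noise. Replace $\nu$ in (1) by $M$ equally spaced points. Since $N$ is compact, the iterates are bounded. Differentiating (1) in a local trivialization of $N\to\Sigma$ shows that they are $C/\epsilon$-Lipschitz on the circle. Rounding $y$ to the nearest data point therefore changes the exponent in (1) by $O(1/(M\epsilon^2))$. Hence, for small $\epsilon$ and $M\ge\epsilon^{-8}$, the finite-data iterates satisfy (2) for the uniform $\nu$. There is no conflict with Theorem 3, where $M$ is fixed as $\epsilon\to0$.

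## 4 Related Work

Leibovich et al. (2023) bound the error of the mean output under affine regression, for bijective and nearly linear functions. Their algorithm generalizes goal-conditioned supervised learning (Ghosh et al., 2021). It is also close to *goal babbling* (Rolf et al., 2010). That averaging over a curved fibre can give an invalid input is the nonconvexity problem of Jordan and Rumelhart (1992).

The closest result on the choice of inverse is due to Rolf and Steil (2014). They prove that goal-directed exploration finds the optimal, least-squares inverse when the function and the model are linear. Example 1 is a nonparametric counterpart of their theorem. We know of no earlier theorem identifying the selection dynamics for nonlinear redundant functions.

Noise also drives stochastic gradient descent slowly along finite-dimensional manifolds of minimizers. Li et al. (2022) derive this motion, including a log-determinant drift, and give a cycling example with specially designed anisotropic noise. In our setting the noise is isotropic, the space of solutions is infinite-dimensional, and cycling comes from the interaction between nearby desired outputs.

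Alternating diffusion with projection is a known way to generate geometric flows (Merriman et al., 1992; Laux and Yip, 2019). Variational analyses of such schemes rely on a decreasing energy, which Theorem 4 rules out here. We use Strang's (1964) method of combining a high-order approximate solution with linear stability. The use of Nash's embedding theorem in Theorem 5 follows an idea of Tao (2017).

## 5 Discussion

Exploration noise determines which inverse is learned, and Equation (3) describes how. The choice is governed by a sensitivity objective for sparse steering data, and need not be governed by any objective for dense steering data.

Our results concern small noise, open-loop inputs, and nearly exact regression over all functions. They do not cover restricted model classes, history-dependent policies, replay buffers, or target sets with boundary. The tolerance in (2) and the dataset size in Remark 1 are not optimized. We also leave open what the algorithm does when a solution of (3) becomes singular.

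## A Proofs

### A.1 Preliminaries

Throughout, $\epsilon$ is small, and $C,c>0$ are independent of $\epsilon$ and $n$. We write $Q=I-P$. Unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm for the volume measure on $\Sigma$. We use three standard tools.

**(L) Laplace's method** (Hörmander, 1983, Thm. 7.7.5). An integral localized at a nondegenerate minimum of a smooth phase has, after normalization, an expansion in powers of $\epsilon$ to any order. The coefficients are smooth functions of finitely many derivatives at the minimum. The remainder is controlled by finitely many derivatives and a lower bound on the Hessian. In particular, for $p\in N$ and smooth compactly supported $f$,
$$(2\pi\epsilon)^{-\dim N/2}\int_Nf(x)e^{-|x-p|^2/2\epsilon}dx=\begin{cases}f(p)+O(\epsilon)&\text{in general},\\ \frac\epsilon2\Delta_Nf(p)+O(\epsilon^2)&\text{if }f(p)=0;\end{cases}\tag{6}$$
see Coifman and Lafon (2006, Lemma 8).

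**(P) Parabolic theory** (Friedman, 1964; Taylor, 1996, Ch. 15). On a closed manifold, systems of the form (4) have unique smooth local solutions, which continue while they are bounded in $C^3$. Given such a bound, each higher norm is controlled by finitely many derivatives of the initial data. For $t\ge t_0>0$, it is controlled without them. Linear systems with this principal part are globally solvable and obey the corresponding Schauder estimates.

**(H) Heat kernels** (Friedman, 1964; Aronson, 1967). Let $\mathcal D=\frac12\operatorname{div}(A\nabla)$ on $\Sigma$, with $A$ smooth and positive definite. On each component, its symmetric Markov kernel satisfies $h_t(z,y)\ge ct^{-d/2}e^{-C|y-z|^2/t}$ for $t\le1$. In normal coordinates at $z$, it differs from the $\mathcal N(0,tA(z))$ density by at most $Ct^{(1-d)/2}e^{-c|y-z|^2/t}$. Outside these coordinates it is itself bounded by this quantity. For $d=0$, take $\mathcal D=0$.

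For an inverse $S$ and $x\in\mathcal F^{-1}(z)$, we have
$$|x-S(y)|\ge c\big(|y-z|+|x-S(z)|\big).\tag{7}$$
Indeed, $|y-z|=|\mathcal F(S(y))-\mathcal F(x)|\le C|x-S(y)|$, because $\mathcal F$ is locally Lipschitz and $\Sigma$ is bounded. The triangle inequality then bounds $|x-S(z)|$.

For regular $G$, Assumption 1 makes the contribution to (1) from outside a neighbourhood of $(y_*,x_*)$ exponentially small, relative to the whole. So (L) gives, to every order,
$$T_\epsilon G\sim T_0G+\epsilon T_1G+\epsilon^2T_2G+\cdots.\tag{8}$$
Each $T_j$ depends smoothly on $G$, with a finite loss of derivatives. At an inverse we have $y_*=z$, so $T_j$ and its derivatives there are differential operators. By (7), the expansion to a given order is uniform over maps that are $C^2$-close to a $C^3$-bounded set of inverses and have sufficiently many bounded derivatives.

Finally, at an inverse $S$,
$$DT_0(S)=P.\tag{9}$$
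To see this, perturb $S$ by $v$. The linearized problem minimizes $|u-DS\,s-v|$ over $u\in\ker J$ and $s\in T_z\Sigma$. Its solution satisfies $u-DS\,s=\Pi v$, so $u=Pv$.

### A.2 Proof of Equation 3

We show that the right side of (3) equals $PT_1S$, which is independent of coordinates.

Define $\Psi(x)=x-S(\mathcal F(x))$ on $N$. Along $S$ we have $\Psi=0$, $D\Psi=P$, and
$$\Delta_N\Psi=\Delta_Nx-A^{ij}\partial_{ij}S-(\Delta_N\eta^i)\,\partial_iS .$$
The vector $\Delta_Nx$ is normal to $N$. Hence $P\Delta_N\Psi=-PA^{ij}\partial_{ij}S$.

Since $\det JJ^\top=\det A\,\det J_\perp J_\perp^\top$ in an orthonormal frame, the coarea formula gives $\mu_z(dx)\,dz=w\,d\mathrm{vol}_N$. Write $T_\epsilon S-S$ as a ratio using (1), and integrate its numerator and denominator against a test function $\varphi(z)$ supported in a chart. Applying (6) to both gives
$$
\int\varphi\,T_1S\,\rho\,dy=\frac12\int\Delta_N\big(w\,(\varphi\circ\mathcal F)\,\Psi\big)\,\nu\,dy
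=\int\Big[\tfrac12\varphi\Delta_N\Psi+\varphi P\nabla\log w+\partial_i\varphi\,P\nabla\eta^i\Big]\rho\,dy .
$$
Therefore
$$T_1S=\tfrac12\Delta_N\Psi+P\nabla\log w-\rho^{-1}\partial_i(\rho P\nabla\eta^i).$$
Substitute $P\nabla\eta^i=\nabla\eta^i-A^{ij}\partial_jS$ and apply $P$, using $P\partial_jS=0$. The coefficient of $PA^{ij}\partial_{ij}S$ becomes $-\frac12+1$, and we obtain the right side of (3). ∎

### A.3 Proof of Theorem 1

Put $\ell=d+3$. We construct a smooth sequence that almost solves the iteration, and then show that every run stays close to it.

For use in Theorem 2, we track uniformity over the class
$$\mathcal B=\{H\text{ regular}:\ T_0H\in\mathcal O,\ \|H-T_0H\|_{C^2}\le\delta_0,\ \|H\|_{C^R}\le\Lambda\}.$$
Here $\mathcal O$ is a basin, $\delta_0$ is small enough for (8) to be uniform, $R$ is a large integer depending only on the dimensions, and $\Lambda$ is arbitrary.

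**Lemma 6.** *Let $H$ be regular, and let the solution $S$ from $T_0H$ be smooth on $[0,\tau]$. There are smooth maps $U_n$, for $0\le n\le\tau/\epsilon$, such that $U_0=H$ and*
$$\|U_{n+1}-T_\epsilon U_n\|_\infty\le C\epsilon^{\ell+1},\qquad \|U_n-S(n\epsilon)\|_{C^1}\le C\epsilon,\tag{10}$$
*the second bound holding for $n\ge1$. Also $\|U_n-S(n\epsilon)\|_{C^r}\le C_r\epsilon$ for every $r$ when $n\epsilon\ge1$. The constants are uniform over $H\in\mathcal B$.*

*Proof.* We work first with formal power series in $\epsilon$. The operator $\mathbf T=\sum_j\epsilon^jT_j$ acts on them by Taylor expansion. Set $H_n=\mathbf T^nH$. By induction on $j\ge1$, we construct a polynomial $U(t)=S(t)+\epsilon W(t)+\cdots$ in $\epsilon$ such that
$$U(t+\epsilon)-\mathbf TU(t)=O(\epsilon^{j+1}),\qquad H_j-U(j\epsilon)=O(\epsilon^j).\tag{11}$$
For $j=1$, take $U=S+\epsilon QT_1S$. Then (11) follows from (9) and $\partial_tS=PT_1S$.

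Suppose that (11) holds, with leading terms $\epsilon^{j+1}\varrho(t)$ and $\epsilon^j\omega$. By (9),
$$H_{j+1}-U((j+1)\epsilon)=\epsilon^jP\omega+O(\epsilon^{j+1}).$$
Add $\epsilon^jb(t)+\epsilon^{j+1}a(t)$ to $U$, where $Pb=b$, $Pa=0$, and $b(0)=P\omega$. This gives the second condition of (11) for $j+1$. The first becomes
$$\partial_tb+a-L_1b-\tfrac12\mathbf 1_{j=1}D^2T_0(S)[b,b]+\varrho=0,\tag{12}$$
where $L_1b=DT_1(S)b+D^2T_0(S)[W,b]$.

The quadratic term is annihilated by $P$. Indeed, take a curve of inverses through $S$ with velocity $b$ and acceleration $b_2$. Since $T_0$ fixes this curve, differentiating twice gives $D^2T_0(S)[b,b]=Qb_2$.

Applying $P$ to (12) therefore gives a linear equation for $b$, a section of the bundle $\ker J$ along $S$. We identify its principal part. The critical point equations defining $T_0G$ say that $x-G(y)$ is orthogonal to $\ker J$ and to $DG(y)$. Since $x-G(y)=0$ at an inverse, differentiating them twice shows that $D^2T_0(S)[W,b]$ involves at most one derivative of $b$. Differentiating the formula for $PT_1S$ along inverses shows that $P\,DT_1(S)b$ equals $\frac12PA^{ij}\partial_{ij}b$ plus lower-order terms. Thus (P) provides $b$ on $[0,\tau]$. Applying $Q$ to (12) then determines $a$, completing the induction.

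Stop at $j=\ell+1$. For $n\le\ell$, let $U_n$ be $H_n$ truncated after order $\ell$. For $n>\ell$, let $U_n=U(n\epsilon)$. Then (8) and (11) give (10).

The construction solves finitely many parabolic equations, and uses finitely many derivatives of each solution. By (P), the constants in (10) are therefore uniform over $\mathcal B$ if $R$ is large. For $t\ge1$, interior estimates bound all derivatives of $S$, and then, successively, all derivatives of the coefficients of $U$. This gives the remaining claim. ∎

For an inverse $S$, let $\mathcal D$ be the operator in (H), with $A$ evaluated along $S$ and acting componentwise. Define the dissipation
$$\mathcal E(b)=\|b\|^2-\|e^{\epsilon\mathcal D}b\|^2 .$$

**Lemma 7.** *Suppose that $\|U-S\|_{C^1}\le C\epsilon$, and let $L=DT_\epsilon(U)$.*

1. *If $\|v\|_\infty\le\epsilon$, then*
$$\|T_\epsilon(U+v)-T_\epsilon U\|_\infty\le C\sigma^{-d/2}\|v\|,\qquad\|T_\epsilon(U+v)-T_\epsilon U-Lv\|_\infty\le C\sigma^{-1}\|v\|_\infty^2 .$$
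2. *For every $v$, we have $\|Lv\|\le C\|v\|$ and $\|QLv\|\le C\sigma\|v\|$.*
3. *If $Pb=b$, then $\|Lb-e^{\epsilon\mathcal D}b\|+\|QLb\|\le C\sigma\,\mathcal E(b)^{1/2}+C\epsilon\|b\|$.*

*Proof.* Write $g(z,y)=\sigma^{-d}e^{-c|y-z|^2/\epsilon}$, where $c$ may decrease from line to line. Let $\mathbb E_z$ denote expectation over $(y,x)$ under the normalized weight in (1), with $G=U$. Differentiation gives
$$Lv(z)=\epsilon^{-1}\mathbb E_z\big[(x-T_\epsilon U(z))\,(x-U(y))^\top v(y)\big]=:\int K(z,y)v(y)\,dy.\tag{13}$$

By (7), the weight is at most $Ce^{-c(|y-z|^2+|x-S(z)|^2)/\epsilon}$. Its total mass is at least $c\sigma^{\dim N}$. Hence $|K|\le Cg$. The same bounds hold at every point of the segment from $U$ to $U+v$. The first estimate in part 1 follows by Cauchy–Schwarz.

The second derivative along this segment is the joint cumulant of $x,\beta,\beta$, minus $\operatorname{Cov}(x,|v(y)|^2/\epsilon)$, where $\beta$ is the derivative of the log weight. In every $L^p$, $x-S(z)$ is $O(\sigma)$ and $\beta$ is $O(\|v\|_\infty/\sigma)$. This proves the second estimate.

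For the remaining parts, use the coordinates
$$y=\exp_z(\sigma s),\qquad x=S(z)+\sigma u+O(\epsilon|u|^2),\quad u\in\ker J .$$
The region outside these coordinates contributes $O(e^{-c/\epsilon}g)$ to $K$. Put $\xi=u-DS\,s$. The map $(s,u)\mapsto\xi$ is an isomorphism onto $T_{S(z)}N$, with inverse $s=-J\xi$, $u=P\xi$. Taylor expansion gives
$$\frac{x-U(y)}\sigma=\xi+\sigma\,(\text{an even polynomial in }\xi)+O\big(\epsilon(1+|\xi|)^3\big).$$
So the density of $\xi$ is the standard Gaussian density times $1+\sigma\,(\text{an odd polynomial})$, with error $O(\epsilon e^{-c|\xi|^2})$. In particular $T_\epsilon U=S+O(\epsilon)$. With $\gamma_z$ the $\mathcal N(0,A(z))$ density, we get
$$K(z,y)=\sigma^{-d}\gamma_z(s)\,\mathbb E[P\xi\xi^\top\mid J\xi=-s]+O(\sigma g),$$
where the expectation is now for standard Gaussian $\xi$.

The orthogonal component of $\xi$ in $\ker J$ is standard Gaussian and independent of the complementary component, which determines $J\xi$. So the conditional matrix acts as the identity on $\ker J$. Its range lies in $\ker J$. Using (H) and $P(y)-P(z)=O(|y-z|)$, we conclude that
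$$|Q(z)K(z,y)|+|(K(z,y)-h_\epsilon(z,y)I)P(y)|\le C\sigma g.\tag{14}$$
Part 2 follows from Schur's test.

For smooth $v$, the order-$\sigma$ term in (13) is odd in $\xi$, and integrates to zero. Thus $Lv=Pv+O(\epsilon\|v\|_{C^2})$. Also $e^{\epsilon\mathcal D}v=v+O(\epsilon\|v\|_{C^2})$. Apply these facts to the columns of $P$. If $K'$ denotes either $Q(z)K(z,y)P(y)$ or $(K(z,y)-h_\epsilon(z,y)I)P(y)$, we find $\int K'(z,y)\,dy=O(\epsilon)$. With (14), this gives
$$\|K'b\|\le C\sigma\Big(\iint g\,|b(y)-b(z)|^2\Big)^{1/2}+C\epsilon\|b\| .$$

By (H), there is a fixed integer $j$ such that $g\le Ch_{2j\epsilon}$ on each component of $\Sigma$. Between components, $g$ is exponentially small. Finally, the spectral theorem gives
$$\iint h_{2j\epsilon}\,|b(y)-b(z)|^2=2\langle b,(1-e^{2j\epsilon\mathcal D})b\rangle\le2j\,\mathcal E(b).$$
This proves part 3. ∎

Let $P_n,Q_n,\mathcal D_n,\mathcal E_n$ correspond to $S(n\epsilon)$. Given a run, put
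$$v_n=G_n-U_n,\qquad a_n=Q_nv_n,\qquad b_n=P_nv_n .$$

**Lemma 8.** *Suppose that both bounds in (10) hold from an index $n_*$ onward, and that*
$$\|b_{n_*}\|^2+\epsilon^{-1}\|a_{n_*}\|^2\le\epsilon^{2\ell},\qquad\|v_{n_*}\|_\infty\le\epsilon^{\ell/2+1}.\tag{15}$$
*Then, over the range $n_*<n\le\tau/\epsilon$,*
$$\|v_n\|_\infty\le C\epsilon^{\ell-d/4},\qquad\max_n\|v_n\|^2+\sum_n\big(\mathcal E_n(b_n)+\epsilon^{-1}\|a_n\|^2\big)\le C\epsilon^{2\ell}.$$

*Proof.* Assume inductively that $\|v_n\|_\infty\le\epsilon^{\ell/2+1}$. By (2), (10), and part 1 of Lemma 7,
$$v_{n+1}=DT_\epsilon(U_n)v_n+O(\epsilon^{\ell+1}).$$
Use parts 2 and 3, together with $P_{n+1}-P_n=O(\epsilon)$. Abbreviating $\mathcal E=\mathcal E_n(b_n)$, we obtain
$$\begin{aligned}
\|a_{n+1}\|&\le C\big(\sigma\|a_n\|+\sigma\mathcal E^{1/2}+\epsilon\|b_n\|+\epsilon^{\ell+1}\big),\\
\|b_{n+1}\|&\le(\|b_n\|^2-\mathcal E)^{1/2}+C\big(\|a_n\|+\sigma\mathcal E^{1/2}+\epsilon\|b_n\|+\epsilon^{\ell+1}\big).
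\end{aligned}$$
Square these inequalities. For any fixed $\alpha>0$ and small $\epsilon$, Young's inequality gives
$$\begin{aligned}
\epsilon^{-1}\|a_{n+1}\|^2&\le C_0\big(\|a_n\|^2+\mathcal E+\epsilon\|b_n\|^2+\epsilon^{2\ell+1}\big),\\
\|b_{n+1}\|^2&\le(1+C_\alpha\epsilon)\|b_n\|^2-\tfrac34\mathcal E+\tfrac{\alpha}{4\epsilon}\|a_n\|^2+C\epsilon^{2\ell+1}.
\end{aligned}$$
Choose $\alpha=1/(4C_0)$, and set $E_n=\|b_n\|^2+\alpha\epsilon^{-1}\|a_n\|^2$. Then
$$E_{n+1}+\tfrac12\mathcal E+\tfrac{\alpha}{2\epsilon}\|a_n\|^2\le(1+C\epsilon)E_n+C\epsilon^{2\ell+1}.$$
Grönwall's inequality and summation over at most $\tau/\epsilon$ steps give the $L^2$ bounds. Part 1 of Lemma 7 then gives
$$\|v_{n+1}\|_\infty\le C\sigma^{-d/2}\|v_n\|+C\epsilon^{\ell+1}\le C\epsilon^{\ell-d/4}.$$
Since $\ell-d/4>\ell/2+1$, the induction closes. ∎

To prove Theorem 1, apply Lemma 6 with $H=G_0$. Then $\|v_1\|_\infty\le C\epsilon^{\ell+1}$, so (15) holds with $n_*=1$. Lemma 8 and (10) give the result. ∎

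### A.4 Proof of Theorem 2

We restart the construction after each block of iterations, absorbing the smooth part of the error into the new initial map.

By (P), solutions from $\mathcal O$ are uniformly bounded in every $C^r$ for $t\ge1$. By interpolation, they approach $\mathcal A$ uniformly in every $C^r$. Choose $r_0$ and $\delta$ such that $\mathcal O$ contains all inverses within $C^{r_0}$-distance $2\delta$ of $\mathcal A$. Take $\tau\ge1$ so large that solutions from $\mathcal O$ are within distance $\delta$ of $\mathcal A$ for $t\ge\tau$.

Let $\Lambda$ exceed by $1$ the $C^R$ norms of the elements of $\mathcal A$ and of these solutions at times $t\ge1$. Then $\mathcal B$ contains a neighbourhood of $\mathcal A$ in the space of smooth maps. The constants in Lemmas 7 and 8 depend only on those in (10) and on finitely many derivatives of $S$. They are therefore uniform over $\mathcal B\cup\{G_0\}$.

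Consider a block that starts from $H\in\mathcal B\cup\{G_0\}$, with its indices counted from $0$, to which Lemma 8 applies on $[0,2\tau]$. The first block has this property by the proof of Theorem 1. The summed bound in Lemma 8 gives an index $n\in[\tau/\epsilon,2\tau/\epsilon]$ with
$$\mathcal E_n(b_n)+\epsilon^{-1}\|a_n\|^2\le C\epsilon^{2\ell+1}.\tag{16}$$
End the block at $n$. For a small constant $\vartheta>0$, define
$$H'=U_n+P_ne^{\vartheta\mathcal D_n}b_n,\qquad v'=G_n-H'=a_n+P_n(1-e^{\vartheta\mathcal D_n})b_n .$$

*The new initial map.* For any fixed $r$, heat smoothing gives
$$\|H'-U_n\|_{C^r}\le C_{r,\vartheta}\,\epsilon^\ell\le\epsilon$$
once $\epsilon$ is small. By Lemma 6, both $H'$ and $T_0H'$ are then within $C\epsilon$ of $S(n\epsilon)$ in $C^{\max(R,r_0)}$. This constant depends only on the constants of Lemma 6. In particular, it is independent of $\vartheta$ and of the constants of Lemma 8. It follows that $H'\in\mathcal B$. It also follows that the second bound in (10) holds at index $0$ of the new block, with a constant that is the same for all blocks.

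*The new error.* For $2\epsilon\le\vartheta$, the spectral theorem and (16) give
$$\|(1-e^{\vartheta\mathcal D_n})b_n\|^2\le\frac{\vartheta}{2\epsilon}\,\mathcal E_n(b_n)\le C\vartheta\epsilon^{2\ell},\qquad\|a_n\|\le C\epsilon^{\ell+1}.$$
The projections $P',Q'$ of $T_0H'$ differ from $P_n,Q_n$ by $O(\epsilon)$. Hence
$$\|P'v'\|^2+\epsilon^{-1}\|Q'v'\|^2\le C(\vartheta+\epsilon)\epsilon^{2\ell}.$$
The heat semigroup contracts the supremum norm, so $\|v'\|_\infty\le C\epsilon^{\ell-d/4}$.

Choose $\vartheta$ small, and then $\epsilon_0$ small. Now (15) holds for the new block with $n_*=0$, and the construction repeats indefinitely with the same constants. This proves the tracking estimate, and with it the bound on the output error.

Finally, by Lemma 6, every block after the first starts within $C\epsilon$ of a solution that has already run for time at least $\tau$. By (P) and continuous dependence on initial data, the new solution differs from the continuation of the old one by $o(1)$ on $[0,2\tau]$ as $\epsilon\to0$, uniformly over blocks. Thus
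$$\limsup_{\epsilon\to0}\limsup_{n\to\infty}\operatorname{dist}_\infty(G_n,\mathcal A)\le\sup_{S(0)\in\mathcal O,\ t\ge\tau}\operatorname{dist}_\infty(S(t),\mathcal A).$$
Letting $\tau\to\infty$ completes the proof. ∎

### A.5 Proof of Theorem 3

Fix a fibre. Almost every point of $\mathbb R^m$ has a unique nearest point on it, because the distance function is differentiable almost everywhere. For almost every point this minimum is nondegenerate, by Sard's theorem for the normal exponential map.

The stable manifolds under (5) of critical points that are not local minima have positive codimension in the fibre. The union of the fibre's normal spaces over them is therefore a null set. Level sets of the distance function are also null. So, for almost every $G_0$, no two of the points $G_0(y_i)$ are equally far from the fibre.

Consequently, almost every $G_0$ is regular, and each $T_0G_0(y_j)$ flows under (5) to a nondegenerate local minimum $x_j^*$. The point $(x_1^*,\dots,x_M^*)$ is an attractor. As its basin we may take any neighbourhood containing $T_0G_0$ whose closure lies in its stable manifold. Theorem 2 applies. ∎

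### A.6 Proof of Theorem 4

**A family of functions.** Write $x=(\lambda e^{i\theta},u)\in\mathbb C\times\mathbb R^{m-2}$ and $q=(\lambda,u)$. Let $\Gamma$ be the smooth boundary of a compact domain in the half-space $\{\lambda>0\}$, and let $f,\psi$ be smooth real functions on $\Gamma$.

Extend $\psi$ smoothly. Choose a smooth $\chi\ge0$, compactly supported in the half-space, with $\{\chi=1\}=\Gamma$ and with gradient of length $\lambda^{1/2}e^{-f}$ on $\Gamma$. Define
$$\mathcal F(x)=\chi(q)\,e^{i(\theta-\psi(q))},$$
extended by zero to the axis. Then $N=S^1\times\Gamma$, and Assumption 1 holds. On $N$,
$$\eta=\theta-\psi,\qquad A=\lambda^{-2}+|\nabla\psi|^2,\qquad w=\lambda^{-1/2}e^f .$$

An inverse is a loop $q(y)\in\Gamma$, with $y\in\mathbb R/2\pi\mathbb Z$ and $\theta=y+\psi(q(y))$. By (4) and rotational symmetry, the flow in coordinates on $\Gamma$ is
$$\partial_tq=\tfrac12A(q)q''+B(q,q').\tag{17}$$

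We compute $V(q)=B(q,0)$. Let $e$ and $e^\perp$ be the radial and angular unit vectors. For a constant loop, $\rho$ is constant, $S'=\lambda e^\perp$, and $S''=-\lambda e$. The $y$-derivative of $\nabla\eta=\lambda^{-1}e^\perp-\nabla\psi$ is $-\lambda^{-1}e$ plus a multiple of $e^\perp$. Moreover $Pe^\perp=0$, and the $\Gamma$-component of $Pe$ is $\nabla\lambda$. Substituting in (3),
$$V=-\tfrac12A\lambda\nabla\lambda+\nabla\log w+\lambda^{-1}\nabla\lambda=\nabla f-\tfrac12|\nabla\psi|^2\lambda\nabla\lambda.\tag{18}$$

**The torus.** Take $\Gamma=\{(2+\cos\phi,\sin\phi)\}$ and $\psi=\sin\phi-\cos\phi$. The last term of (18), including its sign, is $\omega(\phi)\partial_\phi$, where
$$\omega(\phi)=\tfrac12(1+\sin2\phi)(2+\cos\phi)\sin\phi .$$
This function has mean $\frac18$. Choose a periodic $f_1$ with $f_1'=\frac18-\omega$, and set $f=f_1$. Then $V=\frac18\partial_\phi$, so the constant loops form a periodic orbit.

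**Stability.** We derive an estimate for (17) in any dimension. Let $\bar q$ be the mean of $q$, let $p=q'$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ now refer to $H^3(S^1)$. This space is an algebra, and $\|q-\bar q\|\le\|p\|\le\|p'\|$. For small $\|p\|$, the right side of (17) therefore equals
$$\tfrac12A(\bar q)p'+V(\bar q)+DV(\bar q)(q-\bar q)+\partial_pB(\bar q,0)\,p+O_{H^3}(\|p\|\|p'\|).$$
Pairing with $-p'$, and separately taking the mean of (17), gives
$$\tfrac12\tfrac{d}{dt}\|p\|^2\le-\big(\tfrac12A(\bar q)-C\|p\|\big)\|p'\|^2+\langle p,DV(\bar q)p\rangle-\langle p',\partial_pB(\bar q,0)p\rangle,\tag{19}$$
$$\dot{\bar q}=V(\bar q)+O(\|p\|).\tag{20}$$

On the torus, use the real lift of $\phi$ as the coordinate. We have $A\ge\frac19$ and $DV=0$. The last term of (19) vanishes because $p$ is scalar. Hence $\|p\|$ decays exponentially if it is initially small. Since $H^4(S^1)\subset C^3$, the solution exists for all time, and the periodic orbit is an attractor.

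By (20), solutions from this basin satisfy $|\phi(t,y)-\phi(0,y)-t/8|\le C_0$ for all $t$. Apply Theorem 2 and sum over its blocks. Consecutive iterates are $O(\epsilon)$ apart, so the accumulated angle is well defined, and
$$\limsup_{n\to\infty}\Big|\frac{\phi_n(y)}{n\epsilon}-\frac18\Big|\le\frac{C_0+C_\tau\epsilon}{\tau}.$$
For a fixed large $\tau$ and small $\epsilon$, the right side is below $\frac1{16}$, so $\phi_n(y)\to\infty$. Letting $\epsilon\to0$ and then $\tau\to\infty$ gives the stated rate. The output bound and the uniformity over an open set are part of Theorem 2. ∎

### A.7 Proof of Theorem 5

**Embedding.** Put $\mathcal M'=\mathcal M\times S^1$ and $Z=(v,\partial_\phi)$. Choose a metric $\mathfrak g$ on $\mathcal M'$ in which $Z$ is orthogonal to $T\mathcal M$ and has squared length $2$. Then $\nabla\phi=Z/2$.

For $\lambda=2+\cos\phi$, the form $\mathfrak g-d\lambda^2$ is positive definite. By Nash (1956), every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Let $\iota$ be such an embedding for $\mathfrak g-d\lambda^2$. Then $(\lambda,\iota,0,0)$ embeds $(\mathcal M',\mathfrak g)$ isometrically in a half-space $\{\lambda>0\}$.

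Call the last two coordinates $u_0,u_1$. Choose $\Gamma$, as in Appendix A.6, to coincide with the hyperplane $\{u_1=0\}$ near $\mathcal M'$. Extend $\phi$ to a tubular neighbourhood of $\mathcal M'$.

**The vector field.** For small $\kappa>0$, define near $\mathcal M'$
$$\psi=\kappa(\cos\phi+\sin\phi)u_0,\qquad f=\kappa^2\tilde f-\tfrac12\operatorname{dist}(\cdot,\mathcal M')^2,$$
and extend both to $\Gamma$ by a fixed cutoff. On $\mathcal M'$ we have $|\nabla\psi|^2=\kappa^2(1+\sin2\phi)$. So the last term of (18) has tangential part $\kappa^2\omega(\phi)\nabla\phi$ there.

Let $\tilde f$ equal $f_1(\phi)$ on $\mathcal M'$, and choose its normal derivatives to cancel the normal part of that term. This choice is independent of $\kappa$. Then
$$V=-\nabla\tfrac12\operatorname{dist}(\cdot,\mathcal M')^2+\kappa^2V_1,\qquad V_1|_{\mathcal M'}=Z/16,$$
where $V_1$ is independent of $\kappa$. Hence the constant loops in $\mathcal M'$ form an invariant set, on which the flow is generated by $\kappa^2Z/16$.

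**Stability.** Use Euclidean coordinates on the flat part of $\Gamma$, and put $\delta=\operatorname{dist}(\bar q,\mathcal M')$. For small $\delta$, we have $A(\bar q)\ge\frac1{10}$. The Hessian of $\frac12\operatorname{dist}^2$ is at least $-C\delta$, so
$$\langle p,DV(\bar q)p\rangle\le C(\delta+\kappa^2)\|p\|^2 .$$
When $\kappa=0$, complex conjugation is a symmetry of $\mathcal F$, which gives $B(q,p)=B(q,-p)$. Since $B$ is smooth in $\kappa$, it follows that $|\partial_pB(\bar q,0)|\le C\kappa$.

For small $\kappa$, $\delta$, and $\|p\|$, Equations (19) and (20) now yield
$$\tfrac d{dt}\|p\|\le-\tfrac1{40}\|p\|,\qquad\dot\delta\le-\tfrac12\delta+C\|p\| .$$
The second inequality uses that $V_1$ is tangent to $\mathcal M'$. For small $\delta_1,\delta_2$ with $2C\delta_2<\delta_1$, the set $\{\delta<\delta_1,\ \|p\|<\delta_2\}$ is therefore forward invariant. It is bounded in $C^3$, and both quantities decay exponentially on it. It is a basin for $\mathcal M'$. ∎
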